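# When Shadow Weights Hurt: Quantization-Aware Training as a Rounded Jacobi Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Late in quantization-aware training (QAT), shadow weights oscillate across quantization boundaries. The fraction of time that one weight spends at each level is understood, but the deployed loss also depends on whether different weights flip together. We ask when they do. On quadratic losses, the late phase of QAT is exactly a rounded, rate-limited Jacobi iteration from which the stepsize cancels. For a Hessian $H$ equal to a diagonal matrix $D$ plus a delocalized low-rank part, and a generic minimizer, we prove a sharp synchronization threshold at $\lambda_{\max}(D^{-1}H)=2$. Below it, QAT asymptotically has the loss of independent rounding. Above it, the oscillations synchronize from **every** initialization and for **every** small stepsize. With one outlying eigenvalue, the long-run loss is then within a logarithmic factor of the worst of all $2^d$ roundings. The factor is constant if the eigenvalue is polynomially large. Consequently, QAT can be worse by a factor of order $d$ than training without any shadow weight.

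## 1 Introduction

Low-bit weights make large models cheaper to store and serve, and QAT is a common way to recover the accuracy lost by rounding. It stores a real shadow weight $x$, deploys the endpoint $q=Q(x)$, and applies the straight-through update (Bengio et al., 2013)
$$x_{t+1}=x_t-\eta\nabla f(q_t),\qquad q_t=Q(x_t).\tag{1}$$

Xu et al. (2026) analyze the endpoint directly. They model the probability that a coordinate crosses a boundary, and they compute the residence fractions of an oscillating weight. They also propose QAR, which discards the shadow and samples crossings coordinatewise. In their experiments QAR is competitive with QAT and sometimes better.

The crossing law and the residence law each describe one coordinate at a time. The loss depends on the joint law. Along a direction of high curvature, $d$ independent rounding errors add up to order $\sqrt d$, whereas aligned errors add up to order $d$. This raises our question: **when does the shadow make oscillating weights flip together, and can this make QAT worse than keeping no shadow at all?**

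Linear stability analysis does not settle the question. The map (1) is a translation on every cell, so its Jacobian is the identity almost everywhere. It is also deterministic, so no noise pushes it out of a state in which the errors cancel.

**Existing Explanations.** One line of work studies a single oscillating weight. Nagel et al. (2022) observe that a smaller stepsize shrinks the oscillation without changing its frequency. A second line compares QAT with shadow-free stochastic rounding and finds an advantage for the shadow (Li et al., 2017; Nikdan et al., 2026).

The closest work is Eamaz (2027). He constructs two runs of one network in which every weight flips at every step, one at the lowest possible loss and one at the highest. He also proves a sharp worst-case upper bound on the average loss. From a random start, he shows that flipping is cheap in wide networks during a period in which few hidden weights flip. These results show that harmful joint oscillations exist. They do not determine when the long-run dynamics select them.

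**Contribution.** We make two contributions. First, we reduce the late phase to a rounded Jacobi iteration and prove a sharp synchronization threshold (Proposition 2 and Theorem 3). Both sides of the threshold hold from every initialization, without noise or a mean-field assumption. To our knowledge, this is the first such result for QAT.

Second, we prove that keeping the shadow can increase the deployed loss by a factor of order $d$ relative to QAR (Corollary 5). For strongly correlated features we also obtain the exact constant: QAT approaches the worst joint law compatible with its residence fractions (Proposition 6).

## 2 Preliminaries

Let $Q$ round coordinatewise to a finite uniform codebook with spacings $s_i$, with ties rounded up. We study
$$f(q)=\tfrac12(q-x^\star)^\top H(q-x^\star),\qquad H\succ0 .$$
Each $x_i^\star$ lies strictly between adjacent levels $q_i^-$ and $q_i^-+s_i$. The $2^d$ points formed from these levels are the *roundings* of $x^\star$. Define
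$$p_i=\frac{x_i^\star-q_i^-}{s_i},\qquad x_i^\circ=q_i^-+\frac{s_i}2,\qquad \sigma_{t,i}=\frac{q_{t,i}-x_i^\star}{s_i}.$$
We write $\operatorname{Av}^+$ and $\operatorname{Av}^-$ for the upper and lower limits of the time average $\frac1T\sum_{t<T}$.

**Lemma 1 (Late phase).** *There is $\eta_0>0$, independent of $x_0$, such that for $0<\eta\le\eta_0$ every run of (1) eventually deploys only roundings of $x^\star$. Coordinate $i$ occupies its upper level with frequency $p_i$.*

The proof is in Appendix B. We have two reference losses. The first is the loss of independent rounding with these frequencies,
$$f_{\rm ind}=\tfrac12\sum_iH_{ii}s_i^2p_i(1-p_i).$$
The second is $f_{\max}$, the largest loss of any rounding.

Fix a positive diagonal matrix $D$, and put
$$S=\operatorname{diag}(s),\quad A=S^{-1}D^{-1}HS,\quad B=I-A,\quad \Theta=\sum_iD_{ii}s_i^2,\quad \pi_i=D_{ii}s_i^2/\Theta .$$
Use the inner product $\langle a,b\rangle=\sum_i\pi_ia_ib_i$ and its norm $\|\cdot\|$, and set $\|a\|_1=\sum_i\pi_i|a_i|$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are unweighted. The matrix $A$ is self-adjoint for this inner product, and
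$$f(q_t)=\tfrac\Theta2\langle\sigma_t,A\sigma_t\rangle .\tag{2}$$
Let $P$ be the orthogonal projection onto $V=\operatorname{range}(B)\ne\{0\}$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the eigenvalues of $A$ on $V$, with orthonormal eigenvectors $v^1,\dots,v^r$. All other eigenvalues of $D^{-1}H$ equal $1$.

Fix constants $\kappa\ge2$ and $\mu\in(0,\frac12)$.

**Assumption 1 (Diagonal plus delocalized low rank).** *We have $\kappa^{-1}\le d\pi_i\le\kappa$ for all $i$, and $\|v\|_\infty\le\kappa\|v\|$ for all $v\in V$. Moreover,*
$$\rho:=\min_j\big|\log|1-\lambda_j|\big|\ge1/\kappa .$$

The second condition implies $r\le\kappa^2$. The third keeps the eigenvalues away from $0$ and $2$, but places no upper bound on them.

**Assumption 2 (Generic minimizer).** *Each $p_i$ lies in $[\mu,1-\mu]$, and $1,p_1,\dots,p_d$ are rationally independent. All but $d/\log d$ coordinates are separated, meaning that $\operatorname{dist}(jp_i,\mathbb Z)\ge d^{-1/12}$ for $1\le j\le\log^2d$.*

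If the $p_i$ are independent and uniform on $[\mu,1-\mu]$, the expected number of exceptions is $O(d^{11/12}\log^2d)$. The assumption then holds with probability tending to one.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\mu$.

## 3 Phase Synchronization and Endpoint Loss

We first remove the stepsize. Define $w_t$ and the *target* $y_t\in V$ by
$$x_t-x^\circ=\eta DS\big(p-\tfrac12\mathbf 1-Aw_t\big),\qquad y_t=Bw_t .\tag{3}$$
Let $\psi(z)\in(-\frac12,\frac12]$ be the representative of $z$ modulo $1$, applied coordinatewise. Define the *phase* $\theta_t=w_t\bmod\mathbb Z^d$. The map $R_t(y)=y+\psi(\theta_t-y)$ rounds $y$ to the shifted lattice $\theta_t+\mathbb Z^d$.

**Proposition 2 (Rounded Jacobi iteration).** *In the late phase, $w_{t+1}=w_t+\sigma_t$ and $\theta_{t+1}=\theta_t-p$. Moreover,*
$$w_{t+1}=\operatorname{clamp}\big(R_{t+1}(y_t);\,w_t-p,\;w_t-p+\mathbf 1\big).\tag{4}$$
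*Thus $w_{t+1}$ is the point of $w_t-p+\{0,1\}^d$ nearest to $Bw_t$.*

The proof is in Appendix B. Without rounding and clamping, (4) is the Jacobi iteration $w_{t+1}=Bw_t$ for the splitting matrix $D$. That iteration converges exactly when $H\prec2D$ (Saad, 2003).

There is a simple heuristic for why $\eta$ cancels. An oscillating shadow occupies a window of width about $\eta H_{ii}s_i$ around its boundary. Halving $\eta$ halves each update, but it also halves this window. The same number of weights therefore responds to a collective gradient.

We measure synchronization by $\|P\sigma_t\|^2\in[0,1]$. Its mean is $O(1/d)$ under independent rounding.

**Theorem 3 (Synchronization threshold).** *Suppose Assumptions 1 and 2 hold and $d\ge d_0(\kappa,\mu)$. Put $L=\lceil(\log d)/\rho\rceil$. The following statements hold for every $x_0$ and every $0<\eta\le\eta_0$.*

*(a) If $\lambda_{\max}(D^{-1}H)<2$, then*
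$$\operatorname{Av}^+\|P\sigma_t\|^2\le Cd^{-1/4},\qquad \big|\operatorname{Av}^\pm f(q_t)-f_{\rm ind}\big|\le Cd^{-1/4}f_{\rm ind}.$$

*(b) If $\lambda_{\max}(D^{-1}H)>2$, then*
$$\operatorname{Av}^-\|P\sigma_t\|^2\ge\frac cL,\qquad \operatorname{Av}^-f(q_t)\ge\frac{c\,\Theta\lambda_r}{2L}\ge\frac cL\,\frac{\lambda_r}{\lambda_1}\,f_{\max}.$$

The proof is in Appendix C. For part (b), we first show that a long period without collective motion makes the clamp in (4) inactive. The iteration is then unstable, and it can stay bounded only if its present state predicts its future rounding errors. For most phases, no initial state makes enough correct predictions. Since $\theta_t$ equidistributes on every run, collective motion must keep returning.

**Remark 1 (Size of the effect).** We always have $L\le C\log d$, and $L\le\lceil1/\alpha\rceil$ if $\lambda_r\ge1+d^{\alpha}$. Thus comparable, polynomially large outliers put QAT within a constant factor of the worst rounding.

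**Remark 2 (Preconditioning).** A fixed positive diagonal preconditioner only rescales the coordinates of $x_t-x^\circ$. It leaves (4), and hence the theorem, unchanged.

## 4 QAT versus Direct Endpoint Training

### 4.1 The Price of the Shadow

QAR-0 of Xu et al. (2026) is gradient descent with stochastic rounding. Let $g=\nabla f(q)$. Independently for each $i$, it moves one level in direction $-\operatorname{sign}(g_i)$ with probability $\eta|g_i|/s_i$, provided the move stays in the codebook. The following elementary bound suffices for our comparison.

**Lemma 4 (Loss of QAR-0).** *If $\eta\lambda_{\max}(H)\le1$ and all these probabilities are at most one, then*
$$\operatorname{Av}^+\mathbb E f(q_t)\le\tfrac14\|s\|_2^2\max_iH_{ii}.$$

**Corollary 5 (Separation).** *Let $s=\mathbf 1$ and $H=I+\Lambda vv^\top$, where $\|v\|_2=1$, $\|v\|_\infty\le\kappa/\sqrt d$ and $\Lambda\ge2$. Suppose Assumption 2 holds and $d\ge d_0$. For all initializations and all sufficiently small stepsizes,*
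$$\operatorname{Av}^-f(q_t^{\rm QAT})\ge\frac{c\,d\Lambda}{\lceil\log d/\log\Lambda\rceil},\qquad \operatorname{Av}^+\mathbb Ef(q_t^{\rm QAR})\le\frac{d+\kappa^2\Lambda}4 .$$

Both statements are proved in Appendix D. Least squares with a fixed positive correlation between all pairs of features has $\Lambda\asymp d$. QAT then has loss of order $d^2$, while QAR has loss $O(d)$.

For the random $p$ of Section 2, round-to-nearest also has expected loss $O(d)$, because its errors are independent and centered. Starting from $x^\star$, QAT therefore typically ends up worse than its own initial endpoint by a factor of order $d$.

### 4.2 The Worst Unbiased Rounding

For nearly collinear features we can identify the constant, in every dimension and without either assumption. If $H$ has nonnegative entries and $s=\mathbf 1$, the largest expected loss of any random rounding with mean $x^\star$ is
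$$f_{\rm co}=\tfrac12\sum_{i,j}H_{ij}\big(\min\{p_i,p_j\}-p_ip_j\big).$$
It is attained by rounding all coordinates with one common uniform threshold.

**Proposition 6 (Complete synchronization).** *Let $s=\mathbf 1$ and $H=\epsilon I+\mathbf 1\mathbf 1^\top$, and let the $p_i\in(0,1)$ be distinct. Let $n$ be the least positive integer with $\operatorname{dist}(n\sum_ip_i,\mathbb Z)\le(n+1)\epsilon$. For every $x_0$ and $0<\eta\le\eta_0$,*
$$f_{\rm co}-\frac{d^2}{2n}\le\operatorname{Av}^-f(q_t)\le\operatorname{Av}^+f(q_t)\le f_{\rm co}.$$

The proof is in Appendix D. If $\sum_ip_i$ is irrational, then $n\to\infty$ as $\epsilon\to0$. For independent uniform $p_i\in(0,1)$, we have $f_{\rm co}\sim d^2/24$ as $d\to\infty$. A union bound also gives $\Pr(n\le m)\le m(m+3)\epsilon$ in every dimension.

## 5 Conclusion and Limitations

Shadow weights enforce the correct residence fraction in each coordinate, but the same feedback can align the rounding errors. In our setting, the Jacobi stability condition decides whether this happens. A smaller stepsize or a different initialization cannot prevent it, whereas sampling the crossings independently avoids its cost.

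**Limitations.** We treat quadratic losses, exact gradients and a constant stepsize without momentum. The averages are taken after every weight has reached a boundary. We do not claim that synchronization explains any particular language-model experiment. The dimension $d_0$ given by our proof is very large; Proposition 6 is the explicit finite-dimensional statement. We leave open whether the factors $1/L$ and $\lambda_r/\lambda_1$ can be removed, and what happens for general Hessians.

## References

- Y. Bengio, N. Léonard, A. Courville (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
- N. Brunel, V. Hakim (1999). Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. *Neural Computation* 11.
- M. Chalk, B. Gutkin, S. Denève (2016). Neural oscillations as a signature of efficient coding in the presence of synaptic delays. *eLife* 5.
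- A. Eamaz (2027). What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
- R. M. Gray (1989). Spectral analysis of quantization noise in a single-loop sigma-delta modulator with dc input. *IEEE Trans. Commun.* 37.
- H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein (2017). Training quantized nets: A deeper understanding. arXiv:1706.02379.
- Z. Li, C. De Sa (2019). Dimension-free bounds for low-precision training. *NeurIPS*.
- M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort (2022). Overcoming oscillations in quantization-aware training. arXiv:2203.11086.
- M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni (2026). ECO: Quantized training without full-precision master weights. arXiv:2601.22101.
- B. A. Rogozin (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Y. Saad (2003). *Iterative Methods for Sparse Linear Systems*. SIAM.
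- M. Welling (2009). Herding dynamical weights to learn. *ICML*.
- S.-A. Xu, H. Li, J. Ma, Y. Cui (2026). Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834.

## Appendix A Related Work

**Sigma-delta modulation and herding.** A single oscillating weight is a first-order sigma-delta modulator, whose description by a circle rotation is classical (Gray, 1989). Lemma 1 uses the standard argument from herding that a bounded accumulator forces correct averages (Welling, 2009).

**Delayed inhibition.** Delayed negative feedback is known to produce collective oscillations in spiking networks. It has been studied through mean-field calculations and simulations (Brunel and Hakim, 1999; Chalk et al., 2016). Our mechanism is analogous, with one gradient step as the delay. Theorem 3 controls every trajectory of the finite deterministic system over infinite time.

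**Stochastic rounding.** Lemma 4 uses the usual $\ell_1$ bound on the rounding variance, as in Li et al. (2017) and Li and De Sa (2019). It serves only as a baseline.

## Appendix B Proofs for the Late Phase

**Proof of Lemma 1.** For every $x$,
$$(x_i-x_i^\circ)(Q(x)_i-x_i^\star)\ge s_i\min\{p_i,1-p_i\}\,|x_i-x_i^\circ| .$$
Let $N_t^2=(x_t-x^\circ)^\top H^{-1}(x_t-x^\circ)$, and let $G^2$ be the maximum of $2f$ over the codebook. For some $\alpha>0$ independent of $\eta$ and $x_0$, (1) gives
$$N_{t+1}^2\le N_t^2-2\eta\alpha N_t+\eta^2G^2 .$$
So $N_t^2$ drops by at least $\eta^2G^2$ whenever $N_t\ge\eta G^2/\alpha$, and always $N_{t+1}\le N_t+\eta G$. Eventually $N_t\le\eta(G^2/\alpha+G)$. For small $\eta$ this gives $|x_{t,i}-x_i^\circ|<s_i$, so $q_t$ is a rounding. Summing (1) and using boundedness shows that the time average of $q_t$ tends to $x^\star$. ∎

**Proof of Proposition 2.** Since $\nabla f(q_t)=DSA\sigma_t$, equations (1) and (3) give $w_{t+1}=w_t+\sigma_t$. In the late phase $\sigma_{t,i}\in\{-p_i,1-p_i\}$, so $\theta_{t+1}=\theta_t-p$. The upper value occurs exactly when $x_{t,i}\ge x_i^\circ$. By (3), this means $y_{t,i}\ge w_{t,i}-p_i+\frac12$, which is the rule (4). ∎

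## Appendix C Proof of the Synchronization Threshold

We take $d$ large and start time in the late phase. Write $\Delta a_t=a_{t+1}-a_t$. Assumption 1 gives
$$\|Px\|\le\kappa\|x\|_1,\qquad\|Px\|_\infty\le\kappa\|Px\| .\tag{5}$$
It also gives $\lambda_r\ge1-e^{-1/\kappa}$. Writing $A^{-1}=I+(A^{-1}-I)P$, we see that $A^{-1}$ has operator norm at most $C$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

By Weyl's theorem, every orbit $\theta_0-tp$ visits a finite union of polyhedra with frequency equal to its volume. All sets of phases to which we apply this are defined by finitely many piecewise-linear conditions on bounded variables, or are projections of such sets. They are therefore of this form.

### C.1 An unrounded skeleton

Given targets $y_t$, define the *skeleton*
$$a_0=0,\qquad a_{t+1}=a_t+\operatorname{clamp}(y_t-a_t;\,-p,\mathbf 1-p),\tag{6}$$
and put $\psi_t=\psi(\theta_t-a_t)$.

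**Lemma 7 (Rounding the skeleton).** *Drive (6) by the targets of (4), and let $m_t=w_t-a_t-\psi_t$. Then*
$$\sigma_t=\Delta a_t+\Delta\psi_t+\Delta m_t,\qquad\sum_{t\ge0}\|\Delta m_t\|_1\le\|w_0\|_1+\tfrac12 .$$

*Proof.* The identity is immediate. The map $R_{t+1}$ is coordinatewise nondecreasing, so it commutes with clamping. It also commutes with integer shifts, and $R_{t+1}(a-p)=R_t(a)-p$. Hence $R_t(a_t)=a_t+\psi_t$ obeys (4) with the same targets as $w_t$.

Their difference $m_t$ is integral. The larger of two solutions steps up only if the smaller does. So each coordinate of $m_t$ either stays fixed or moves one step toward zero. Finally, $|m_{0,i}|\le|w_{0,i}|+\frac12$. ∎

### C.2 Typical phases

Set $\delta=d^{-2/5}$.

**Lemma 8 (Uniform fluctuation bounds).** *Let $1\le k\le\lceil d^{1/3}\rceil$ and $\theta_t=\theta_0-tp$. There is a set of phases $\theta_0$, called $k$-typical, of volume at least $1-1/d$ on which the following hold for $0\le t\le k$.*

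*(i) For all targets $y_0,\dots,y_{k-1}\in V$ of sup norm at most $d$, the skeleton satisfies*
$$\|P\psi_t\|\le\varepsilon_k:=C\sqrt{k(\log d)/d}.$$

*(ii) For all $y\in V$ with $\|y\|_\infty\le\delta$,*
$$\|P(\psi(\theta_t-y)-\psi(\theta_t))\|\le d^{-2/3}.$$

*Proof.* Let $\theta_0$ be uniform. If $\|a-a'\|_\infty\le1/d$, then (5) gives
$$\|P(\psi(\theta_t-a')-\psi(\theta_t-a))\|\le\frac\kappa d+\kappa\sum_i\pi_i\mathbf 1\big\{\operatorname{dist}(\theta_{t,i}-a_i,\tfrac12+\mathbb Z)\le\tfrac1d\big\}.\tag{7}$$
For fixed $a$, the last sum has mean $2/d$, and $\langle v^j,\psi(\theta_t-a)\rangle$ has mean zero. Both are sums of independent terms of size at most $C/d$.

For (i), cover the ball of targets by a $1/d$-net in sup norm with at most $(3d^2)^r$ points. The skeleton is 1-Lipschitz in its targets for this norm, since $a_{t+1,i}$ is the median of $y_{t,i}$, $a_{t,i}-p_i$ and $a_{t,i}+1-p_i$. Apply Hoeffding's inequality to both sums. Take a union bound over $t$, $j$ and the $(3d^2)^{rk}$ net histories, and then use (7).

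For (ii), use a $1/d$-net of the $\delta$-ball. The sum $\langle v^j,\psi(\theta_t-y)-\psi(\theta_t)\rangle$ has mean zero and variance at most $C\delta/d$. Bernstein's inequality bounds it on the net by $C\sqrt{\delta(\log d)/d}=o(d^{-2/3})$. It also bounds the right side of (7) by $C(\log d)/d$. The total failure probability is at most $1/d$ for large enough $C$. ∎

### C.3 Proof of Theorem 3(a)

Here $\|B\|\le e^{-1/\kappa}$. Put $\hat w_t=w_t-A^{-1}(p-\frac12\mathbf 1)$. By (3), $(A\hat w_t)_i\sigma_{t,i}\le-\mu|(A\hat w_t)_i|$. Therefore
$$\langle\hat w_{t+1},A\hat w_{t+1}\rangle\le\langle\hat w_t,A\hat w_t\rangle-2\mu\|A\hat w_t\|_1+2 .$$
Summing over $t$ and using the bound on $A^{-1}$ gives $\operatorname{Av}^+\|w_t\|_1\le C$.

Let $k=\lceil d^{1/3}\rceil$. We claim that if $\theta_0$ is $k$-typical, then
$$\sum_{t<k}\|P\sigma_t\|^2\le C(1+\|w_0\|_1+k\varepsilon_k).\tag{8}$$
This is trivial if $\|w_0\|_1>k$. Otherwise $\|y_t\|_\infty\le2\kappa^2k\le d$ for $t\le k$, so Lemma 8(i) applies.

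Define $e_t=y_t-a_t$ and
$$\Phi(e)=\sum_i\pi_i\int_0^{e_i}\operatorname{clamp}(z;-p_i,1-p_i)\,dz .$$
This function is nonnegative, 1-Lipschitz and 1-smooth for $\|\cdot\|$. Its gradient at $e_t$ is $\Delta a_t$. By Lemma 7,
$$e_{t+1}=e_t-A\Delta a_t+B(\Delta\psi_t+\Delta m_t).$$
Since $2A-A^2=I-B^2\succeq cI$, it follows that
$$\Phi(e_{t+1})\le\Phi(e_t)-c\|\Delta a_t\|^2+\xi_t,\qquad \xi_t:=2\varepsilon_k+\kappa\|\Delta m_t\|_1 .$$
Also $\|P\sigma_t\|\le\min\{1,\|\Delta a_t\|+\xi_t\}$, so $\|P\sigma_t\|^2\le2\|\Delta a_t\|^2+2\xi_t$. Summing, with $\Phi(e_0)\le\kappa\|w_0\|_1$ and Lemma 7, proves (8).

Apply (8) with each time as the origin, and average. Atypical origins have frequency at most $1/d$. Hence
$$\operatorname{Av}^+\|P\sigma_t\|^2\le C(1/k+\varepsilon_k)+1/d\le Cd^{-1/4}.$$
By (2), $f(q_t)$ differs from $\frac\Theta2\|\sigma_t\|^2$ by at most $\frac\Theta2\|P\sigma_t\|^2$. By Lemma 1, the average of $\|\sigma_t\|^2$ is $\sum_i\pi_ip_i(1-p_i)\ge\mu/2$. Finally, (5) gives $|B_{ii}|\le C/d$, so $H_{ii}=(1+O(1/d))D_{ii}$. The loss estimate follows. ∎

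### C.4 Catching up with the target

The next lemma holds for arbitrary targets in $V$, so its constants do not grow with $\lambda_1$.

**Lemma 9 (Catching up).** *There are positive constants $\tau$ and $E_*$ with the following property. Let $a_t$ follow either the skeleton rule (6) or the rounded rule (4), with targets $y_t\in V$. Put $E=\mu/2$ in the first case and $E=E_*$ in the second. For every $T$,*
$$\#\{t<T:\|y_t-a_t\|_\infty\ge E\}\le C\Big(1+\|a_0\|_\infty+\#\{t<T:\|P\Delta a_t\|_\infty>\tau\}\Big).$$

*Proof.* Put $h=0$ for the skeleton and $h=\frac12$ for the rounded rule. Choose
$$M=\frac{144\kappa}\mu,\qquad\tau=\frac\mu{8(M+1)},\qquad E=\frac\mu2+\frac{4\kappa h}\tau .$$
For one step, write $e=y_t-a_t$, $u=\Delta a_t$, $b=(I-P)a_t$ and $b'=b+u-Pu$. Note that $b+e=Pe$. We use the potential
$$\mathcal N=\|b\|_\infty+MX,\qquad X=\sqrt{\|b\|^2+h^2/\tau^2}.$$
It starts at no more than $C(1+\|a_0\|_\infty)$ and increases by at most $C$ in any step. It suffices to show that it drops by $\mu/8$ when $\|e\|_\infty\ge E$ and $\|Pu\|_\infty\le\tau$.

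In each coordinate, either $|e_i-u_i|\le h$, or $u_i$ lies between $0$ and $e_i$ with $|u_i|\ge\mu$. Consequently,
$$\|b'\|_\infty\le\max\{\|b\|_\infty-\mu,\ \|Pe\|_\infty+h\}+\tau .\tag{9}$$
The same alternatives give $2e_iu_i-u_i^2\ge\varphi(e_i)-h^2$, where $\varphi(z)=|z|\min\{|z|,\mu\}$. Expanding $\|b'\|^2$ with $b=Pe-e$ yields
$$\|b'\|^2\le\|b\|^2+h^2-\sum_i\pi_i\big(\varphi(e_i)-2\tau|e_i|\big).\tag{10}$$

*Case 1: $\|Pe\|_\infty\le\|e\|_\infty/4$.* Then $\|b\|_\infty\ge3\|e\|_\infty/4$, so (9) lowers $\|b\|_\infty$ by at least $\mu/4-\tau$. Since $\varphi(z)-2\tau|z|\ge-\tau^2$ and $X\ge h/\tau$, inequality (10) raises $X$ by at most $\tau$. The potential drops by at least $\mu/4-(M+1)\tau=\mu/8$.

*Case 2: $\|Pe\|_\infty>\|e\|_\infty/4$.* By (5), $\|e\|\ge\|e\|_\infty/(4\kappa)\ge h/\tau$. Since $\|e\|_\infty\ge\mu/2$,
$$\sum_i\pi_i\varphi(e_i)\ge\frac{\mu\|e\|^2}{2\|e\|_\infty}\ge\frac{\mu\|e\|}{8\kappa}.$$
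The positive terms in (10) satisfy $h^2+2\tau\|e\|_1\le3\tau\|e\|\le\mu\|e\|/(16\kappa)$. Hence $X^2$ drops by at least $\mu\|e\|/(16\kappa)$. As $X\le\sqrt2\|e\|$, the quantity $X$ drops by at least $\mu/(48\kappa)$. So $MX$ drops by at least $3$, while $\|b\|_\infty$ rises by at most $2$. ∎

### C.5 Small orbits rarely exist

Assume now that $\lambda_1>2$. Put $N=36r$ and $k=NL$, so that $k\le\log^2d$. Call $\theta_0$ *trapping* if there are $y_{-1},\dots,y_k\in V$, all of sup norm at most $\delta$, with
$$y_t=BR_t(y_{t-1})\qquad(0\le t\le k).\tag{11}$$

**Lemma 10 (Escape).** *The trapping phases have volume at most $d^{-1/3}$.*

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $\mathcal L(Z,\ell)=\sup_z\Pr(z\le Z\le z+\ell)$. For independent $Z_i$, it states that
$$\mathcal L\Big(\sum_iZ_i,\ell\Big)\le C_0\Big(\sum_i(1-\mathcal L(Z_i,\ell))\Big)^{-1/2}$$
with an absolute constant $C_0$.

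*Proof.* Let $\theta_0$ be uniform on $(-\frac12,\frac12]^d$. Write $v=v^1$, $\nu=1-\lambda_1$ and $\gamma=d^{-1/12}$.

**Step 1: a small orbit predicts future phases.** Suppose $\theta_0$ is trapping and $k$-typical. By (11) and Lemma 8(ii),
$$\big|\langle v,y_{t-1}\rangle+\langle v,\psi(\theta_t)\rangle-\nu^{-1}\langle v,y_t\rangle\big|\le d^{-2/3}.$$
Let $t_j=1+(j-1)L$ for $1\le j\le N$. Iterate $L$ times from $t_j$. Since $|\nu|\ge e^{1/\kappa}$ and $|\nu|^{-L}\le1/d$, we obtain
$$\Big|\langle v,y_{t_j-1}\rangle+\sum_{l=0}^{L-1}\nu^{-l}\langle v,\psi(\theta_{t_j+l})\rangle\Big|\le Cd^{-2/3}.\tag{12}$$

**Step 2: the data that determine the orbit.** Define
$$\beta=P\theta_0,\qquad n_t=\psi(\theta_t)-\theta_0+tp\in\mathbb Z^d .$$
The integer $n_{t,i}$ records on which side of the *cut point* $\psi(\frac12+tp_i)$ the number $\theta_{0,i}$ lies. Call $i$ *critical* if $\theta_{0,i}$ is within circular distance $\delta$ of a cut point with $0\le t\le k$.

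Put $\chi_t(y)=R_t(y)-R_t(0)$ when $\|y\|_\infty\le\delta$, and $\chi_t(y)=0$ otherwise. This vector vanishes on noncritical coordinates. So the function $\chi_t$ is determined by the critical coordinates and their phases. We have
$$y_t=B\big(\beta-tp+n_t+\chi_t(y_{t-1})\big),\qquad\langle v,\psi(\theta_t)\rangle=\langle v,\beta-tp+n_t\rangle .\tag{13}$$
On the $\delta$-ball, each coordinate of $\chi_0$ is determined by one halfspace in $V$. Thus $\chi_0(y_{-1})$ has at most $(2d+1)^r$ possible values.

Let $\mathcal F_0$ reveal the critical set, its phases, and all $n_t$ with $t\le k$ and $t\notin\{t_1,\dots,t_N\}$. Let $\mathcal F_j$ additionally reveal $n_{t_1},\dots,n_{t_j}$. This information is coordinatewise, so the coordinates of $\theta_0$ remain conditionally independent.

**Step 3: each prediction is unlikely.** Call $i$ *eligible* if it is separated and $|v_i|\ge\frac12$. Assumptions 1 and 2 give at least $3d/(4\kappa^3)-d/\log d\ge cd$ eligible coordinates.

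Call an eligible, noncritical $i$ *$j$-pivotal* if no cut point whose side is revealed by $\mathcal F_{j-1}$ lies between $\theta_{0,i}$ and the cut point of time $t_j$. This property is $\mathcal F_{j-1}$-measurable.

The cut points of an eligible coordinate are at least $\gamma$ apart on the circle. On each side of the cut point of time $t_j$, consider the phases at distance between $\delta$ and $\gamma/2$ from it. Each of these two intervals has length at least $\gamma/4$ and consists of $j$-pivotal phases. This has two consequences.

- Let $\mathcal R_j\in\mathcal F_{j-1}$ be the event that at least $c\gamma d$ coordinates are $j$-pivotal. By Chernoff's inequality, it fails with probability at most $e^{-c\gamma d}$.
- For a $j$-pivotal $i$, the variable $\pi_iv_in_{t_j,i}$ takes two values at least $1/(2\kappa d)$ apart. Each has probability at least $\gamma/4$ given $\mathcal F_{j-1}$.

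Apply Kolmogorov–Rogozin with $\ell=1/(4\kappa d)$. On $\mathcal R_j$, every $\mathcal F_{j-1}$-measurable interval $I$ of length $Cd^{-2/3}$ satisfies
$$\Pr\big(\langle v,n_{t_j}\rangle\in I\mid\mathcal F_{j-1}\big)\le\frac{Cd^{1/3}}{\sqrt{\gamma^2d}}=Cd^{-1/12}.\tag{14}$$

Now replace $\beta$ in (13) by a deterministic $\beta'\in V$, and fix one possible value of $\chi_0$. The resulting $y_{t_j-1}$ is $\mathcal F_{j-1}$-measurable. Hence the $j$th constraint (12), evaluated through (13), confines $\langle v,n_{t_j}\rangle$ to an interval as in (14).

Let $\mathcal E(\beta')\in\mathcal F_N$ be the event that all $\mathcal R_j$ hold and that some possible value of $\chi_0$ satisfies all $N$ constraints. Successive conditioning gives
$$\Pr(\mathcal E(\beta'))\le(2d+1)^r(Cd^{-1/12})^{36r}\le Cd^{-2r}.\tag{15}$$

**Step 4: restoring the true offset.** By Cauchy–Binet,
$$\sum_{|U|=r}\Big(\prod_{i\in U}\pi_i\Big)\det\big[(v_i^j)_{i\in U,\,j\le r}\big]^2=1 .$$
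The products sum to at most one, so some set $U$ has determinant of modulus at least one. Fix such a set.

Given $\mathcal F_N$, each noncritical phase is uniform on an interval. Let $\mathcal U\in\mathcal F_N$ be the event that all coordinates in $U$ are noncritical and that their intervals have length at least $\delta$. It holds when these phases are more than $2\delta$ from every cut point. Thus $\Pr(\mathcal U^c)\le4r(k+1)\delta$.

On $\mathcal U$, the conditional density of $\beta$ in the basis $v^1,\dots,v^r$ is at most $(\kappa d/\delta)^r$. It is supported in $[-\frac12,\frac12]^r$. Integrating (15) over this cube shows that
$$\Pr\big(\mathcal U\text{ holds and }\theta_0\in\mathcal E(\beta)\big)\le(\kappa d/\delta)^r\,Cd^{-2r}\le Cd^{-3/5}.$$
By Step 1, the probability of trapping is at most
$$1/d+Ne^{-c\gamma d}+4r(k+1)\delta+Cd^{-3/5}\le d^{-1/3}.\qquad∎$$

### C.6 Proof of Theorem 3(b)

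Call a time *active* if $\|P\sigma_t\|_\infty>\tau/3$ or $\|y_t-w_t\|_\infty\ge E_*$. Lemma 9 for the rounded rule, together with (5), gives
$$\#\{\text{active }t<T\}\le C\sum_{t<T}\|P\sigma_t\|^2+C(1+\|w_0\|_\infty).\tag{16}$$

Let $K=C_1L$, where the integer constant $C_1$ is chosen below. Call $\theta_0$ *good* if it is $K$-typical and none of $\theta_0,\dots,\theta_K$ is trapping. By Lemmas 8 and 10, the good phases have volume at least $\frac12$. We claim that if $\theta_0$ is good, then $[0,K)$ contains an active time. Suppose it does not.

**The skeleton catches up.** Since $y_t-w_t=-Aw_t$, both $\|w_t\|_\infty$ and $\|y_t\|_\infty$ are at most $C$ on this window. Lemma 8(i) gives $\|P\Delta\psi_t\|_\infty\le\tau/3$. Lemma 7 and (5) show that $\|P\Delta m_t\|_\infty>\tau/3$ at most $C$ times. Hence $\|P\Delta a_t\|_\infty>\tau$ at most $C$ times.

By Lemma 9, $\|y_t-a_t\|_\infty<\mu/2$ at all but $C$ times. There is therefore a run of at least $cK-C$ consecutive steps on which
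$$a_{t+1}=y_t,\qquad\|y_t-y_{t-1}\|_\infty<\mu/2 .$$
The constants here do not depend on $C_1$.

**The clamp becomes inactive.** On this run, (4) gives
$$|w_{t+1,i}-y_{t,i}|\le\max\big\{|w_{t,i}-y_{t-1,i}|-\mu/2,\ \tfrac12\big\}.$$
After $C$ steps, $\|w_t-y_{t-1}\|_\infty\le\frac12$. Then $R_{t+1}(y_t)_i-w_{t,i}$ belongs to $\mathbb Z-p_i$ and has modulus less than $1+\mu/2$. It must equal $-p_i$ or $1-p_i$. Thus the recursion in (11) holds for the rest of the run. Choose $C_1$ so that at least $k+2L+3$ steps remain, where $k=36rL$.

**The remaining orbit is small.** On these steps,
$$\langle v^j,y_t\rangle=(1-\lambda_j)\big(\langle v^j,y_{t-1}\rangle+\langle v^j,\psi_t\rangle\big),\qquad|\langle v^j,\psi_t\rangle|\le\varepsilon_K .$$
Solve forward if $|1-\lambda_j|\le e^{-\rho}$, and backward if $|1-\lambda_j|\ge e^\rho$. At distance at least $L$ from both ends, we get
$$\|y_t\|_\infty\le C(1/d+\varepsilon_K)\le\delta .$$
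This exhibits a trapping phase inside the window, a contradiction. The claim follows.

Good origins have frequency at least $\frac12$, and each active time belongs to at most $K$ windows. Active times therefore have lower frequency at least $1/(2K)$. Now (16) gives $\operatorname{Av}^-\|P\sigma_t\|^2\ge c/L$. Finally, (2) gives $f(q_t)\ge\frac\Theta2\lambda_r\|P\sigma_t\|^2$ and $f_{\max}\le\frac\Theta2\lambda_1$. ∎

## Appendix D Proofs for the Comparison

**Proof of Lemma 4.** Let $\tilde g$ be $g$ with its infeasible coordinates set to zero. Put $Y=\sum_is_i|\tilde g_i|$ and $H_*=\max_iH_{ii}$. The jump has mean $-\eta\tilde g$, and its coordinates are independent with second moments $\eta s_i|\tilde g_i|$. Hence
$$\mathbb E[f(q^+)-f(q)\mid q]\le-\frac\eta2\|\tilde g\|_2^2+\frac\eta2H_*Y\le-\frac{\eta Y^2}{2\|s\|_2^2}+\frac\eta2H_*Y .$$
Summation and Jensen's inequality give $\operatorname{Av}^+\mathbb EY\le H_*\|s\|_2^2$.

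An infeasible coordinate has $g_i(q_i-x_i^\star)\le0$. So $\tilde g^\top(q-x^\star)\ge2f(q)$, and
$$\mathbb E\big[\|q^+-x^\star\|_2^2\mid q\big]\le\|q-x^\star\|_2^2-4\eta f(q)+\eta Y .$$
Averaging this inequality proves the lemma. ∎

**Proof of Corollary 5.** Assumption 1 holds with $D=I$, $\Theta=d$, $r=1$, $\lambda_1=1+\Lambda$ and $\rho=\log\Lambda$. Theorem 3(b) gives the first bound. Lemma 4 gives the second, since $H_{ii}\le1+\kappa^2\Lambda/d$. ∎

**Proof of Proposition 6.** In the late phase, put $z_t=(x_t-x^\circ)/\eta$ and $b_{t,i}=\mathbf 1\{z_{t,i}\ge0\}$. Then
$$z_{t+1,i}=z_{t,i}-\sum_l(b_{t,l}-p_l)-\epsilon(b_{t,i}-p_i).\tag{17}$$
Fix $i,j$ with $p_i>p_j$. The difference $z_{t,i}-z_{t,j}$ changes by $\epsilon(p_i-p_j-b_{t,i}+b_{t,j})$. It rises by at least $\epsilon(p_i-p_j)$ while negative, and it never falls by more than $\epsilon$. Eventually it stays at or above $-\epsilon$.

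From then on, an *inversion* $(b_{t,i},b_{t,j})=(0,1)$ requires $z_{t,i}\in[-\epsilon,0)$. If two inversions occur $m$ steps apart, summing (17) gives
$$\operatorname{dist}\Big(m\sum_lp_l,\mathbb Z\Big)\le(m+1)\epsilon .$$
Hence $m\ge n$, and inversions have upper frequency at most $1/n$. By Lemma 1,
$$p_j-1/n\le\operatorname{Av}^-b_{t,i}b_{t,j}\le\operatorname{Av}^+b_{t,i}b_{t,j}\le p_j .$$
Substituting these bounds into $f(q_t)=\frac12\sum_{i,j}H_{ij}(b_{t,i}-p_i)(b_{t,j}-p_j)$ proves the proposition. ∎
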